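# The Dimension and Complexity of the Publication Choice Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among venues, and a venue's impact is the average type of its authors. We determine how many degrees of freedom this feedback loop has and how hard its equilibria are to compute. Assume positive types and the model's monotone cost ratio condition. Let $D=2+p\ln R$, where $R$ is the ratio of the highest type to the lowest and $p>1$ is the elasticity of publication choices with respect to impact. The attractor of the best-response dynamics has dimension $O(D)$, however many types and venues there are, and this order is attained for each fixed utility function. For fixed rational utility parameters, an $\epsilon$-equilibrium can be computed in time $(D+\log(1/\epsilon))^{O(D)}$ times a polynomial in the input size. This is polynomial time when $R$ is bounded. When $R$ is unrestricted, the problem is PPAD-complete for every constant multiplicative error, even under all the cost assumptions of the original model.

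## 1 Introduction

The standing of a venue depends on who publishes there, and who publishes there depends on its standing. Wang, Wu and Xu (2025) formalize this loop as the *Publication Choice Problem*. Their main assumption, the *monotone cost ratio* (MCR), is a single-crossing condition: stronger researchers have a larger relative advantage at more selective venues. Their policy analysis treats two researcher types, for which the whole system reduces to one scalar equation. With more types, they find equilibria by simulating best responses.

Two basic questions are left open. Does a reduction like the scalar equation survive in a community with many types and many venues? And can the model's predictions be computed at all? MCR fixes the *ranking* of the venues, so one might expect it to make the game simple.

We show that the answer to both questions is governed by the *spread* $R$, the ratio of the highest type to the lowest. Let $p=\beta/(1-\alpha)$, where $\alpha,\beta$ are the utility parameters, and define the *depth* of the community as
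$$D=2+p\ln R .$$
All our results assume positive types and MCR. The computational ones take $\alpha,\beta$ to be fixed rationals.

**Degrees of Freedom.** The attractor of the best-response dynamics has dimension at most $200D$. Each equilibrium is distinguished from all others by the impacts of at most $16D$ venues (Theorem 3.1). Some instances have attractors of dimension $\Omega(D)$, and at least $D/16$ when $p\ge2$ (Theorem 3.2).

**Bounded Spread Is Easy.** An $\epsilon$-equilibrium can be found in time $(D+\log(1/\epsilon))^{O(D)}\,\mathrm{poly}(|I|)$, where $|I|$ is the input size. The algorithm can also optimize the impact of a chosen venue, with all exact equilibria as the benchmark (Theorem 4.1). It applies under any fixed spotlight policy (Corollary 4.1).

**Unbounded Spread Is Hard.** Computing an $\epsilon$-equilibrium is PPAD-complete for every constant $\epsilon$ and every fixed $\alpha,\beta$ (Theorem 4.2). This holds even with a non-competitive venue and with costs increasing in selectivity. Although the ranking of the venues is known in advance, the gaps between consecutive venues can simulate an arbitrary circuit.

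Section 2 recalls the model. Section 3 bounds its dimension, and Section 4 gives the algorithm and the hardness theorem. Section 5 lists open questions, and Appendix A contains the proofs.

### 1.1 Related Work

**Models of Publication and Sorting.** The closest work is Wang et al. (2025), from which we take the model, the best-response formula and the spotlight extension. They prove existence and show that venue impacts are ordered under MCR. Our Lemma 3.1 makes their ordering argument quantitative, using the composition formula for totally positive kernels (Karlin, 1968). Ductor et al. (2020) study a different model of journal prestige. For related sorting, spatial and logit models, Bayer and Timmins (2005), Allen et al. (2024), Cao and Wang (2026) and Wang (2026) give conditions for uniqueness, which limit the strength of the feedback. Our bounds hold at any strength. We know of no earlier dimension or complexity result for the Publication Choice Problem.

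**Finite-Dimensional Dynamics.** Bounding an attractor by repeatedly covering the images of balls goes back to Mallet-Paret (1976) and Ladyzhenskaya (1982). Our determining venues are modeled on the determining nodes of Foias and Temam (1984). In those works the required compactness comes from smoothing by a differential equation. Here it comes from single crossing.

**Equilibrium Computation.** Devanur and Kannan (2008) use real algebraic geometry for markets with a fixed number of goods or agents. We use it after a Lyapunov–Schmidt reduction, with both sides of the market unbounded. Algorithms for supermodular games (Etessami et al., 2020) do not apply, because our update map is not order-preserving. The hardness proof starts from Pure-Circuit (Deligkas et al., 2024). It uses the fact that the edges of a de Bruijn graph form two order-preserving families, as in the queue layouts of Heath and Rosenberg (1992).

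## 2 A Model of Publication Choice

**Notation.** The norm $\|\cdot\|$ is the maximum norm, and balls are taken in this norm. We write $t^+=\max(t,0)$ and $[t]_c=\min(t^+,c)$. Row and column sums of a matrix $W$ are $W_{m\cdot}$ and $W_{\cdot j}$.

There are $n\ge2$ types $0<\theta_1<\dots<\theta_n$ with masses $\mu_i>0$, and $k$ venues. The spread is $R=\theta_n/\theta_1$. One paper at venue $j$ costs type $i$ an amount $c_{ij}>0$ of her unit time budget. Given impacts $v$, she chooses publication counts to maximize $\sum_j a_{ij}^\alpha v_j^\beta$, where $0<\alpha<1<\beta$.

**Assumption 1 (MCR).** If $i<i'$ and $j<j'$, then $c_{ij}/c_{i'j}<c_{ij'}/c_{i'j'}$.

**Assumption 2 (Non-competitive venue).** The first venue has the same cost for all types.

**Assumption 3 (Ordered venues).** For every type, $c_{ij}$ is strictly increasing in $j$.

Our upper bounds use only Assumption 1. Our lower bounds satisfy all three.

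**Best Responses.** Put $K_{ij}=c_{ij}^{-1/(1-\alpha)}$ and $L_{ij}=K_{ij}^{\alpha}$. By Lemma 3.1 of Wang et al. (2025), the best response is $a_{ij}=K_{ij}v_j^p/\sum_lL_{il}v_l^p$. The next round's impacts are
$$F_j(v)=\frac{\sum_i\mu_ia_{ij}\theta_i}{\sum_i\mu_ia_{ij}}.$$
The factor $v_j^p$ cancels from this ratio. In the coordinates $x_j=p\ln(v_j/\theta_1)$, the update is therefore
$$\Phi_j(x)=p\ln\frac{\sum_iw_iK_{ij}\theta_i}{\theta_1\sum_iw_iK_{ij}},\qquad w_i=\frac{\mu_i}{Z_i(x)},\qquad Z_i(x)=\sum_lL_{il}e^{x_l}.\tag{1}$$
It maps $\mathbb R^k$ into the cube $X=[0,p\ln R]^k$. The *attractor* is $\mathcal A=\bigcap_{t\ge0}\Phi^t(X)$. It contains every equilibrium and every limit point of the dynamics.

**Definition 1 (Equilibrium).** A positive vector $v$ is an *equilibrium* if $F(v)=v$. It is an *$\epsilon$-equilibrium* if $|\ln F_j(v)-\ln v_j|\le\epsilon$ for all $j$.

Thus researchers best respond exactly, and the resulting impacts are within a factor $e^\epsilon$ of those they responded to. This is the multiplicative form of the stopping rule in the simulations of Wang et al. (2025). An $\epsilon$-equilibrium need not be close to an exact one.

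In computational statements, the input $I$ lists the types, masses and costs as rationals in binary. Polynomial factors may depend on $\alpha,\beta$. The constant in an exponent $O(D)$ is absolute.

## 3 Degrees of Freedom of Publication Choice Problems

### 3.1 Gaps Between Consecutive Venues

Set $\Phi_0=0$, and let $G_j=\Phi_j-\Phi_{j-1}$ be the gap below venue $j$. The following lemma says that a change in the observed impacts moves each gap only *in proportion to its own size*.

**Lemma 3.1.** *Under Assumption 1, the following hold for $x,y\in\mathbb R^k$.*

1. *$G_j(x)\ge0$ and $\sum_jG_j(x)\le p\ln R$.*
2. *$G_j(x)\le e^{4\|x-y\|}G_j(y)$.*
3. *$G_j$ extends holomorphically to $\{z\in\mathbb C^k:\|z-y\|<1/20\}$, where it satisfies $|G_j(z)-G_j(y)|\le G_j(y)$.*

The proof is in Appendix A.1. Part 2 implies that, with $r=\|x-y\|$,
$$|G_j(x)-G_j(y)|\le\tanh(2r)\,\big(G_j(x)+G_j(y)\big).\tag{2}$$
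Summing over $j$ shows that $\Phi$ is $4D$-Lipschitz.

### 3.2 The Dimension of the Dynamics

Group venues of similar impact into tiers. Since the gaps add up to at most $D$, there are $O(D)$ tiers. By Lemma 3.1, the venues in a tier move almost in lockstep. This suggests one degree of freedom per tier.

**Theorem 3.1.** *Under Assumption 1, for any numbers of types and venues:*

1. *The set $\Phi^t(X)$ is covered by at most $e^{250Dt}$ balls of radius $4^{-t}D$. Hence $\mathcal A$ has upper box dimension at most $200D$.*
2. *For every equilibrium $v^*$, there is a set $S$ of at most $16D$ venues such that every equilibrium $v$ satisfies*
$$\max_{j}|\ln(v_j/v_j^*)|\le6\max_{j\in S}|\ln(v_j/v^*_j)|.$$

The proof is in Appendix A.2. The next theorem, proved in Appendix A.3, shows that the order of the dimension bound is correct.

**Theorem 3.2.** *For all $\alpha,\beta$ there is a constant $a\ge1$, with $a=4$ if $p\ge2$, such that the following holds. For every $m\ge1$, some instance satisfying Assumptions 1–3 has $D\le4am$ and an attractor containing an $m$-dimensional disc.*

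**A Remark on Uniqueness.** The instance for $m=1$ has two types. Its update factors through the scalar $\ln(w_2/w_1)$. The induced scalar map has bounded range and slope greater than one at a fixed point, so it has at least three fixed points. The uniqueness statements of Wang et al. (2025, Theorem 4.1 and Conjecture 4.2) therefore fail in their stated generality. We do not use them.

## 4 Computing Equilibria: Bounded and Unbounded Spread

### 4.1 An Algorithm Parameterized by Depth

**Theorem 4.1.** *Fix rational $\alpha,\beta$. Given an instance satisfying Assumption 1, a venue $j_0$ and $\epsilon\in(0,1/2)$, one can compute an $\epsilon$-equilibrium $v$ in deterministic time*
$$(D+\log(1/\epsilon))^{O(D)}\,\mathrm{poly}(|I|).$$
*The output can be required to satisfy $v_{j_0}\ge e^{-\epsilon}v^*_{j_0}$ for every exact equilibrium $v^*$. Alternatively, it can be required to satisfy $v_{j_0}\le e^{\epsilon}v^*_{j_0}$ for every such $v^*$.*

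For bounded $R$, the time is polynomial in $|I|$ and $\log(1/\epsilon)$. If $R$ and $1/\epsilon$ are polynomial in $|I|$, it is $|I|^{O(\log\log|I|)}$.

**Idea of the Algorithm.** The covering in Theorem 3.1 confines all equilibria to $D^{O(D)}$ small balls. In each ball, a contraction expresses every impact as an analytic function of one variable per tier. We approximate the remaining $O(D)$ equations by polynomials of low degree and solve them. Appendix A.4 has the details.

**Spotlight Labeling.** In the spotlight model of Wang et al. (2025), a spotlight paper at venue $j$ costs $c^S_{ij}$ and has impact $\gamma_jv_j$. Here $v_j$ is the impact of the regular session. Their best-response formula shows that the only change to (1) is to replace $L_{ij}$ by $L_{ij}+(c_{ij}^S)^{-\alpha/(1-\alpha)}\gamma_j^p$. Our upper bounds use nothing about $L$ except its positivity, which gives the following.

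**Corollary 4.1.** *If the regular costs satisfy Assumption 1, Theorems 3.1 and 4.1 hold for the regular-session impacts under any fixed spotlight costs and labeling effects. For Theorem 4.1, these are given as additional rational inputs.*

Taking $L=K$ also covers logit sorting, in which type $i$ joins location $j$ with probability proportional to $K_{ij}v_j^p$, the kernel $K$ is strictly log-supermodular, and $v_j$ is the mean type at $j$.

### 4.2 Hardness Under Monotone Cost Ratios

**Theorem 4.2.** *Fix rational $0<\alpha<1<\beta$ and any constant $\epsilon>0$. Computing an $\epsilon$-equilibrium of an instance satisfying Assumptions 1–3 is PPAD-complete.*

In particular, unless PPAD is solvable in polynomial time, no efficiently computable adjustment process reaches an approximate equilibrium in polynomially many rounds on all such instances.

**Idea of the Reduction.** MCR forbids private gadgets, because every cost comparison must respect the same two orders. We work instead with gaps. A gap between venues affects the gaps between the normalizers $\ln Z_i$ of consecutive types. A gap between types feeds back through the denominator of (1) with a positive sign, or through the numerator with a negative sign. Each of these channels preserves order, but two such channels suffice to wire a de Bruijn graph.

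A second obstacle is that a signal cannot simply be truncated. Whatever is cut off spills into neighboring gaps, where it is amplified again. We send this excess through auxiliary gaps that never feed the circuit. The following definition records the wiring that MCR permits.

Call a set of matrix positions a *chain* if it contains no pair $(m,j),(m',j')$ with $m<m'$ and $j>j'$.

**Definition 2 (Gap Network).** A gap network consists of integers $1\le B\le M$, nonnegative rational $M\times M$ matrices $W,\Lambda$, and a rational vector $o$. The positive entries of $\Lambda$ are called *links*. A link in row $m$ is *lower* if $m<B$ and *upper* if $m>B$. We require:

- **(N1)** The support of $W$ is a chain contained in $\{|m-j|\le1\}$.
- **(N2)** Row $B$ has no links. The lower links form a chain and have $j\ge m+2$. The upper links form a chain and have $j\le m-2$.
- **(N3)** $W_{m\cdot}=\Lambda_{m\cdot}$ for $m\ne B$, and $0\le o_j\le W_{\cdot j}-p\Lambda_{\cdot j}$ for all $j$.

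Its state space is $\mathcal S=\prod_j[0,\Lambda_{\cdot j}]$. Its update $\mathcal N:\mathcal S\to\mathcal S$ is given by
$$y_m=\sum_j\Big[ps_j+o_j-\sum_{m'>m}W_{m'j}\Big]_{W_{mj}},\qquad \pi_{mj}=\Big[y_m-\sum_{l<j}\Lambda_{ml}\Big]_{\Lambda_{mj}},\tag{3}$$
$$\mathcal N_j(s)=\sum_{m<B}\pi_{mj}+\sum_{m>B}(\Lambda_{mj}-\pi_{mj}).\tag{4}$$
Its *weight* $\Sigma$ is the sum of all entries of $W$ and $\Lambda$. A state $s$ is *$\eta$-fixed* if $\|\mathcal N(s)-s\|\le\eta$.

**Lemma 4.1 (Venues simulate networks).** *Fix $\alpha,\beta,\epsilon,\eta$. From a gap network one can construct, in time polynomial in its size and weight, an instance satisfying Assumptions 1–3 with $\ln R=O((1+\Sigma)\log(M+1))$. Every $\epsilon$-equilibrium of this instance yields a rational $\eta$-fixed state in polynomial time.*

We reduce from the following form of Pure-Circuit, which is PPAD-complete (Deligkas et al., 2024, Corollary 2.3). Each node is the output of exactly one gate and the input of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes, where $0$ and $1$ are called *pure*, subject to these rules.

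- NOT negates a pure input.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has two outputs, at least one of which is pure. If its input is pure, both outputs equal the input.

**Lemma 4.2 (Networks simulate circuits).** *Fix rational $p>1$, and let $\eta=(p-1)/(4p)$. From a circuit with $N$ gates one can construct in polynomial time a gap network with $M=O(N^6)$ and $\Sigma=O(N^{1+6\log_2p}\log N)$. Every rational $\eta$-fixed state yields a solution of the circuit in polynomial time.*

The two lemmas are proved in Appendices A.5 and A.6.

*Proof of Theorem 4.2.* Hardness follows by composing the lemmas. For membership, $\Phi$ is a Lipschitz self-map of a cube that can be evaluated to any prescribed precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). ∎

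The reduction has $D=O(N^{1+6\log_2p}\log^2N)$. Choosing $6\log_2p<\delta$ gives evidence that the exponent in Theorem 4.1 cannot be made much smaller than $D$.

**Corollary 4.2.** *For every $\delta\in(0,1)$ there are rational $\alpha,\beta$ for which the following holds. An algorithm that finds a $1$-equilibrium under Assumptions 1–3 in time $2^{D^{1-\delta}}\mathrm{poly}(|I|)$ would solve the above form of Pure-Circuit in time $2^{O(N^{1-\delta^2})}$.*

## 5 Conclusions and Future Work

Under MCR, the worst-case dimension of a publication market is logarithmic in the spread of its researchers' types. Equilibria are tractable when the spread is bounded and PPAD-complete when it is unrestricted.

**Theoretical Direction.** We do not know whether the running time can be made polynomial in $R$ for fixed accuracy. We also evaluate only a given spotlight policy. Optimizing over all selection rules remains open.

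**Empirical Direction.** Our constants are large, and we make no claim that the algorithm is practical. Theorem 3.1 does suggest calibrating the model on a few representative venues from each tier.

## A Missing Proofs

### A.1 The proof of Lemma 3.1

Write $G_j=p\ln(1+q_j)$. Expanding (1) and pairing terms gives
$$q_1=\frac{\sum_iw_iK_{i1}(\theta_i-\theta_1)}{\theta_1\sum_iw_iK_{i1}},\qquad 
q_j=\frac{\sum_{i<i'}w_iw_{i'}(\theta_{i'}-\theta_i)(K_{i'j}K_{i,j-1}-K_{ij}K_{i',j-1})}{\big(\sum_iw_iK_{i,j-1}\theta_i\big)\big(\sum_iw_iK_{ij}\big)}\quad(j\ge2).$$
By Assumption 1, each $q_j$ is a ratio of two nonzero forms in $w$ of degree at most two with nonnegative coefficients. Together with $\sum_jG_j=\Phi_k\le p\ln R$, this proves part 1.

If $\|x-y\|=r$, every ratio $w_i(x)/w_i(y)$ lies in $[e^{-r},e^r]$. Hence $q_j(x)\le e^{4r}q_j(y)$. Part 2 follows from $\ln(1+cq)\le c\ln(1+q)$ for $c\ge1$.

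For part 3, the ratio $Z_i(z)/Z_i(y)$ is a convex combination of the numbers $e^{z_l-y_l}$, so it is within $0.052$ of $1$. Thus $w_i(z)/w_i(y)$ is within $0.055$ of $1$, and a product of two such ratios is within $0.12$ of $1$. Taking convex combinations again, both forms in $q_j$ change by a factor within $0.12$ of $1$. So $\zeta=q_j(z)/q_j(y)$ is holomorphic and $|\zeta-1|\le1/2$. With $t=q_j(y)/(1+q_j(y))$, the extension is
$$G_j(z)=G_j(y)+p\operatorname{Log}\big(1+t(\zeta-1)\big).$$
The last term has modulus at most $2pt|\zeta-1|\le pt\le G_j(y)$. ∎

### A.2 The proof of Theorem 3.1

**Part 1.** We show that for $0<r\le D$, the image of the ball of radius $r$ about any $y\in\mathbb R^k$ is covered by $e^{250D}$ balls of radius $r/4$. Induction on $t$ then gives the covering, and the dimension bound follows from $250/\ln4<200$.

Let $h=e^{-4r}/32$. Group the indices $0,\dots,k$ by the value of $\lfloor\Phi_j(y)/h\rfloor$. This gives $b\le33De^{4r}$ blocks of consecutive indices.

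For $x$ in the ball, put $f_j=\Phi_j(x)-\Phi_j(y)$. By Lemma 3.1(2), $f$ varies by at most $(e^{4r}-1)h\le r/8$ within a block. By (2), its total variation is at most $2D\tanh(2r)$.

Follow the piecewise linear path through $f_0=0,f_1,\dots,f_k$. Record a signed step whenever it reaches a point of $(r/8)\mathbb Z$ other than the one it last visited. Each step uses at least $r/8$ of variation. Since $\tanh(2r)/r\le3/(1+r)$, the number of steps is at most
$$T=\lceil48D/(1+r)\rceil\le50D/(1+r).$$

Label each step by its sign and by the first block that begins at or after it, discarding steps with no such block. The multiset of labels determines $f$ to within $r/8$ at the first index of each block, and hence to within $r/4$ everywhere. Since $b/T\le e^{5r}$, the number of possible multisets is at most
$$\binom{2b+T}{T}\le\big(e(1+2b/T)\big)^T\le e^{5(1+r)T}\le e^{250D}.$$

This covering is constructive. Given $\Phi(y)$ to $O(D+|\log r|)$ bits, one can list $e^{O(D)}$ rational centers of a covering by balls of radius $r/2$.

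**Part 2.** Let $x^*,x$ be the two equilibria in the coordinates of (1). Both are nondecreasing in $j$. Group the venues by $\lfloor8x_j^*\rfloor$ into at most $8D$ tiers, and let $S$ contain the first and last venue of each tier. Put $r=\|x-x^*\|$ and $\delta=\max_{j\in S}|x_j-x^*_j|$.

Within a tier, the gaps of $x^*$ sum to at most $1/8$, and those of $x$ sum to at most $1/8+2\delta$. Summing (2) from the start of the tier gives
$$r\le\delta+\tanh(2r)(1/4+2\delta)\le3\delta+r/2 .$$
Hence $r\le6\delta$. ∎

### A.3 The proof of Theorem 3.2

Choose $a\ge1$ such that
$$p\tanh\big(a/(2p)\big)\,(1-2e^{-a})>1.$$
This is possible because $p>1$. For $p\ge2$, the value $a=4$ works, since $p\tanh(2/p)\ge2\tanh1>1.5$.

Take $n=k=2m$, $\rho=e^{2a/p}$ and $\theta_i=\rho^{i-1}$. Then $D\le4am$. For small $\tau>0$, define the costs and masses by
$$\ln K_{ij}=-\tau(j-1)(n+1-i)-(j-i)^+/\tau,\qquad\mu_{2t-1}\propto\tau^t,\qquad\mu_{2t}\propto\nu_t\tau^t,$$
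with constants $\nu_t>0$ chosen below. Assumptions 1–3 hold.

As $\tau\to0$, the map $\Phi$ converges in $C^1$ on compact sets to the map $\Phi^0$ given by
$$\Phi^0_{2t}=4a(t-1)+2a,\qquad\Phi^0_{2t-1}=4a(t-1)+p\ln\frac{1+\rho\xi_t}{1+\xi_t},$$
where $\xi_t=\nu_tZ_{2t-1}/Z_{2t}$ and $Z_i=\sum_{l\le i}e^{x_l}$.

Let $x^*_{2t-1}=4a(t-1)+a$ and $x^*_{2t}=4a(t-1)+2a$. Choose $\nu_t$ so that $\xi_t(x^*)=\rho^{-1/2}$. Then $\Phi^0(x^*)=x^*$. The even rows of the Jacobian at $x^*$ vanish. Its submatrix on odd indices is triangular, with diagonal entries
$$p\,\frac{\sqrt\rho-1}{\sqrt\rho+1}\left(\frac{e^{x^*_{2t-1}}}{Z_{2t-1}}-\frac{e^{x^*_{2t-1}}}{Z_{2t}}\right)\ge p\tanh\big(a/(2p)\big)(1-2e^{-a})>1 .$$
Here we used that consecutive coordinates of $x^*$ differ by at least $a$.

So $x^*$ is hyperbolic with $m$ expanding eigenvalues. By the implicit function theorem, $\Phi$ has a fixed point of the same kind for small $\tau$. The local unstable manifold theorem, which does not require invertibility (Hirsch et al., 1977, §5), gives an $m$-dimensional $C^1$ disc $U$ with $U\subseteq\Phi(U)$. Then $U\subseteq X$ and $U\subseteq\Phi^t(X)$ for every $t$, so $U\subseteq\mathcal A$. ∎

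### A.4 The proof of Theorem 4.1

Let $r_0=1/20$ and $h=r_0/40$.

**Step 1: Localization.** Apply the constructive covering of Appendix A.2 for $O(\log D)$ rounds. This lists $D^{O(D)}$ centers such that every equilibrium is within $h/(10D)$ of one of them. Since $\Phi$ is $4D$-Lipschitz, a center $y$ that close to an equilibrium has $\|\Phi(y)-y\|\le h/2$. By a numerical test, keep all centers with residual at most $h/2$ and none with residual above $h$. We process each remaining center $y$.

**Step 2: One variable per tier.** Split the venues into $b=O(D)$ consecutive blocks on which $\Phi(y)$ varies by at most $h$. Let $a(j)$ be the first index in the block of $j$. For $\xi\in\mathbb C^b$, indexed by these first indices, consider the system
$$x_j=y_j+\xi_{a(j)}+H_j(x),\qquad H_j(x)=(\Phi_j(x)-y_j)-(\Phi_{a(j)}(x)-y_{a(j)}).\tag{5}$$

By Lemma 3.1(3), $\|H\|\le3h$ on the complex ball of radius $r_0$ about $y$. By Cauchy's estimate, $H$ has Lipschitz constant at most $6h/r_0<1/2$ on the ball of radius $r_0/2$. For $\|\xi\|<r_0/4$, the right side of (5) is therefore a contraction of this smaller ball into itself.

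Its fixed point $x(\xi)$ is holomorphic, as a uniform limit of holomorphic iterates. It is also $2$-Lipschitz in $\xi$ and real for real $\xi$. Rearranging (5) gives
$$\Phi_j(x(\xi))-x_j(\xi)=\Psi_{a(j)}(\xi),\qquad\text{where }\Psi_a(\xi)=\Phi_a(x(\xi))-y_a-\xi_a .$$
Thus the full residual has norm $\|\Psi(\xi)\|$, which is at most $2D$ by Lemma 3.1(3).

Conversely, an equilibrium $x^*$ within $h/(10D)$ of $y$ solves (5) with $\xi^*_a=x_a^*-y_a$. So $x^*=x(\xi^*)$ and $\Psi(\xi^*)=0$, with $\xi^*$ in the cube $Q=[-r_0/8,r_0/8]^b$.

**Step 3: Polynomial approximation.** Let $f$ be one of the $\Psi_a$, or the function $x_{j_0}(\xi)-y_{j_0}$. For $\xi\in Q$, the function $z\mapsto f(z\xi)$ is holomorphic and bounded by $2D$ on $|z|<2$. Hence the Taylor polynomial of $f$ of total degree $T$ has error at most $2D\,2^{-T}$ on $Q$.

Tensor-product interpolation at $T+1$ Chebyshev nodes per axis reproduces this polynomial and has operator norm at most $(2T+1)^b$. The interpolant of $f$ therefore has error at most $4D(2T+1)^b2^{-T}$. This is at most $\epsilon/16$ for some $T=O(D^2+\log(1/\epsilon))$.

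We compute the $(T+1)^b$ node values by iterating (5), using polynomially many bits. After rounding, we obtain rational polynomials $\tilde\Psi_a$ and $\tilde x_{j_0}$ that approximate $\Psi_a$ and $x_{j_0}$ on $Q$ to within $\epsilon/8$.

**Step 4: Solving.** Consider the system
$$\xi\in Q,\qquad|\tilde\Psi_a(\xi)|\le\epsilon/8\ \text{ for all }a,\qquad\tilde x_{j_0}(\xi)\ge z .$$
Every solution has true residual at most $\epsilon/4$. If $x^*$ is an equilibrium maximizing $x_{j_0}$, the system at its center is feasible for $z=x^*_{j_0}-\epsilon/8$.

Feasibility of $m$ polynomial inequalities of degree $d$ in $b$ variables can be decided in time $(md)^{O(b)}$ times a polynomial in the coefficient length (Renegar, 1992). Here $m=O(b)$ and $d\le bT$. At each center, use bisection to find the largest feasible $z$ to within $\epsilon/8$, and keep the best center. Every solution there has $x_{j_0}(\xi)\ge x^*_{j_0}-3\epsilon/8$.

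Now bisect the coordinates of $Q$ to locate a solution to within $\epsilon/(100D)$. This moves $x(\xi)$ by at most $\epsilon/(50D)$ and its residual by at most $\epsilon/10$. A sufficiently accurate rational approximation of $v_j=\theta_1e^{x_j(\xi)/p}$ has the required properties. Minimization is symmetric. The total time is $D^{O(D)}(bT)^{O(b)}\mathrm{poly}(|I|)$, as claimed. ∎

### A.5 The proof of Lemma 4.1

We first build a piecewise linear version of the game that simulates the network exactly. Number both types and venues $0,\dots,M$. Put
$$\Pi=W/\alpha,\qquad\Delta=\Pi+\Lambda,\qquad\Lambda_j^-=\sum_{m<B}\Lambda_{mj},\qquad b_j=\Pi_{\cdot j}+\Lambda_j^-+\frac{p\Pi_{\cdot j}-o_j}{\alpha}.$$
By (N3), $p\Pi_{\cdot j}-o_j\ge p\Lambda_{\cdot j}$, so $b_j\ge\Delta_{\cdot j}$. Define
$$\kappa_{ij}=\sum_{l\le j}\Big(\sum_{m\le i}\Delta_{ml}-b_l\Big),\qquad t_i=2\sum_{m\le i}\Delta_{m\cdot},$$
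where the sums start at $1$. Let $\omega_0=0$ and
$$\omega_m-\omega_{m-1}=\begin{cases}-\Pi_{m\cdot}&m\le B,\\ \alpha\Lambda_{m\cdot}-2\Delta_{m\cdot}&m>B.\end{cases}$$
Up to scaling, $\kappa,t,\omega$ will be the logarithms of $K,\theta,\mu$. The matrix $\kappa$ is supermodular, is nonincreasing in $j$, and has $\kappa_{i0}=0$.

For $u\in\mathbb R^{M+1}$, let $z_i=\max_j(\alpha\kappa_{ij}+pu_j)$ and
$$A_j=\max_i(\kappa_{ij}+\omega_i+t_i-z_i),\qquad A'_j=\max_i(\kappa_{ij}+\omega_i-z_i),\qquad\mathcal T_j(u)=A_j-A'_j .$$
The map $\mathcal T$ is $2p$-Lipschitz. Write $s_j(u)=u_j-u_{j-1}-\Pi_{\cdot j}$.

**Claim.** *(i) For every $u$, $s(\mathcal Tu)\in\mathcal S$. (ii) If $s(u)\in\mathcal S$, then $s(\mathcal Tu)=\mathcal N(s(u))$.*

**Increments.** Let $g_m=z_m-z_{m-1}$. Since $0\le\kappa_{mj}-\kappa_{m-1,j}\le\Delta_{m\cdot}$, we have $0\le g_m\le\alpha\Delta_{m\cdot}$. Put $y_m=g_m$ for $m\le B$ and $y_m=g_m-\alpha\Lambda_{m\cdot}$ for $m>B$. In the first case $y_m\ge0$. In the second, $y_m\le W_{m\cdot}=\Lambda_{m\cdot}$.

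Let $\phi_{mj}$ and $\psi_{mj}$ be the increments from $i=m-1$ to $i=m$ of the sequences maximized in $A_j$ and $A_j'$. Then $\phi_{mj}=\psi_{mj}+2\Delta_{m\cdot}$, and
$$m\le B:\qquad\psi_{mj}=\sum_{l\le j}\Lambda_{ml}-\sum_{l>j}\Pi_{ml}-y_m,\qquad\phi_{mj}\ge0;\tag{6}$$
$$m>B:\qquad\phi_{mj}=\sum_{l\le j}\Delta_{ml}-y_m,\qquad\psi_{mj}\le0.\tag{7}$$
In particular, for every $u$:

- **(a)** $\psi_{mj}>0$ only if row $m$ has a lower link in a column $\le j$.
- **(b)** $\phi_{mj}<0$ only if row $m$ has an upper link in a column $>j$.

**Proof of (i).** Let $i$ be the smallest maximizer in $A'_j$. Either $i=0$, or (a) and (N2) give $i<B$ and $j\ge i+2$. In both cases, the rows $\le i$ of column $j$ of $\Delta$ contain only lower links. So
$$-b_j\le A'_j-A'_{j-1}\le\kappa_{ij}-\kappa_{i,j-1}\le\Lambda_j^--b_j .$$

Now let $i$ be the largest maximizer in $A_{j-1}$. Either $i=M$, or (b) applied to row $i+1$ gives $i\ge B$ and $j\le i-1$. In both cases, the rows $\le i$ contain all of column $j$ of $\Pi$ and all its lower links. So
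$$\Pi_{\cdot j}+\Lambda_j^--b_j\le A_j-A_{j-1}\le\Delta_{\cdot j}-b_j .$$
Subtracting gives $0\le s_j(\mathcal Tu)\le\Lambda_{\cdot j}$.

**Proof of (ii).** We use two elementary facts. First, $t^+-(t-c)^+=[t]_c$ for $c\ge0$. Second, if no negative increment of a sequence precedes a positive one, then its maximum is its first term plus the sum of its positive increments.

By (N3), $f_j=ps_j(u)+o_j$ lies in $[0,W_{\cdot j}]$. The increment from $j-1$ to $j$ of the sequence maximized in $z_i$ is
$$\delta_{ij}=f_j-\sum_{m>i}W_{mj}+\alpha\Big(\sum_{m\le i}\Lambda_{mj}-\Lambda_j^-\Big).$$
A column that contains a link also contains an entry of $W$, by (N3). By (N1) and (N2), the entries of $W$ in a column have larger row indices than its lower links and smaller row indices than its upper links.

Consequently, $\delta_{ij}<0$ requires an entry of $W$ in column $j$ and a row $>i$. Likewise, $\delta_{ij}>0$ requires one in a row $\le i$. Since the support of $W$ is a chain, no negative increment precedes a positive one. Therefore
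$$z_i=pu_0+\sum_j\delta_{ij}^+,\qquad g_m=\sum_j[\delta_{mj}]_{\alpha\Delta_{mj}}.$$

There are three kinds of nonzero entries $(m,j)$ of $\Delta$.

- At an entry of $W$, we have $\delta_{mj}=f_j-\sum_{m'>m}W_{m'j}$.
- At a lower link, $\delta_{mj}\le f_j-W_{\cdot j}\le0$, so the summand is $0$.
- At an upper link, $\delta_{m-1,j}\ge f_j\ge0$, so the summand is $\alpha\Lambda_{mj}$.

Thus $y_m$ is exactly the quantity in (3). In particular, $0\le y_m\le\Lambda_{m\cdot}$ for $m\ne B$.

A row $m\ne B$ without links is zero in $\Delta$, and its increments vanish. In a lower row, all entries of $W$ precede all links. By (6), $\psi_{mj}<0$ then requires a link in a column $>j$, and
$$\psi_{mj}^+=\Big(\sum_{l\le j}\Lambda_{ml}-y_m\Big)^+\qquad(m<B).$$
In an upper row, all links precede all entries of $W$. By (7), $\phi_{mj}>0$ then requires a link in a column $\le j$, and
$$\phi_{mj}^+=\Big(\sum_{l\le j}\Lambda_{ml}-y_m\Big)^++\sum_{l\le j}\Pi_{ml}\qquad(m>B).$$

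Combine these observations with (a), (b) and the chain conditions in (N2). In neither $A_j$ nor $A_j'$ does a negative increment precede a positive one. We may therefore sum the positive increments. Using $[c-t]_c=c-[t]_c$, we obtain
$$A_j-A_{j-1}=-b_j+\Pi_{\cdot j}+\Lambda_j^-+\sum_{m>B}(\Lambda_{mj}-\pi_{mj}),$$
$$A'_j-A'_{j-1}=-b_j+\sum_{m<B}(\Lambda_{mj}-\pi_{mj}).$$
Their difference is $\Pi_{\cdot j}+\mathcal N_j(s(u))$. This proves the claim.

**The instance.** Let $n=M+1$, and let $\lambda\ge1$ be an integer. Set
$$\ln K_{ij}=\lambda\kappa_{ij}-\frac{j(n-i)}{n^2},\qquad c_{ij}=K_{ij}^{-(1-\alpha)},\qquad\ln\theta_i=\lambda t_i+\frac in,\qquad\ln\mu_i=\lambda\omega_i .$$
The mixed second differences of $\ln K$ are at least $n^{-2}$. Its rows decrease by at least $n^{-2}$ per step, and $c_{i0}=1$. So Assumptions 1–3 hold, and the types are strictly increasing.

These properties survive rounding $c,\theta,\mu$ to rationals with relative error $(1-\alpha)/(10n^2)$, keeping $c_{i0}=1$. Normalizing the masses does not affect $F$. All the numbers have bit length polynomial in $n,\lambda,\Sigma$.

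The logarithm of a sum of $n$ exponentials is within $\ln n$ of the largest exponent. Apply this to each type's normalizer and to the two sums in $F_j$. For every $u$, we get
$$\|\ln F(e^{\lambda u})-\lambda\mathcal T(u)\|\le4\ln n+16 .$$

Given an $\epsilon$-equilibrium $v$, compute a rational $u$ within $1/\lambda$ of $(\ln v)/\lambda$. Then
$$\|\mathcal Tu-u\|\le\zeta:=(\epsilon+4\ln n+17+2p)/\lambda .$$
Compute $u'=\mathcal Tu$ exactly. It satisfies $\|\mathcal Tu'-u'\|\le2p\zeta$. By the claim, $s(u')$ lies in $\mathcal S$ and is $4p\zeta$-fixed. Some $\lambda=O(\log n)$ makes $4p\zeta\le\eta$. Finally, $\ln R\le\lambda t_M+2=O((1+\Sigma)\log n)$. ∎

### A.6 The proof of Lemma 4.2

View each circuit node as a *wire* from the gate that outputs it to the gate that reads it. Label the outputs of each gate by distinct bits, and do the same for its inputs.

**Routing the wires.** Give the gates distinct names of $\ell=\lceil\log_2N\rceil+O(1)$ bits. Let $\hat g$ be the name of $g$ with a $0$ inserted after every bit. Define the codeword
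$$C_g=(0\,1^4\,0\,\hat g)\,(0\,1^5\,0\,\hat g)\,(0\,1^6\,0\,\hat g).$$
It consists of three blocks and has length $d=6\ell+21$. Choose $\ell$ large enough that $d\ge2/(p-1)$.

To a wire from $g$ to $g'$, associate the string $C_g\,e_1e_2e_3\,C_{g'}$. Here $e_1$ is the wire's output label at $g$, and $e_3$ is its input label at $g'$. Choose the bit $e_2$ so that the number of ones in $C_ge_1e_2e_3$ is even if $g'$ is a PURIFY gate and odd otherwise. The length-$d$ windows of this string, at offsets $0,\dots,d+3$, form a path from $C_g$ to $C_{g'}$.

Every window contains a complete block. The maximal runs of four, five or six ones occur only at the block markers, so a window determines its offset modulo $d+3$. At an interior offset, the window contains either $e_1$ and the last block of $C_g$, or $e_3$ and the first block of $C_{g'}$. Which case holds depends only on the offset, and either case identifies the wire.

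The paths therefore have distinct interior windows, none of which is a codeword. No window is $0^d$ or $1^d$.

**Cells and their links.** Let $B=2^d$ and $M=2B-1$, and write $\bar m=m\bmod B$. Place the string with binary value $w$ at the odd position $2w+1$. Call the positions of the windows above *cells*. There are $N'=O(Nd)$ cells, and neither $1$ nor $M$ is one of them.

A cell $m$ is below $B$ exactly when its string begins with $0$. Deleting its first bit and appending $0$ or $1$ leads to position $2\bar m-1$ or $2\bar m+1$, respectively. Create a link for each step of each path. The two links leaving a PURIFY cell have weight $1$, and all other links have weight $2$. So $\Lambda_{m\cdot}=2$ for every cell $m$.

For a cell $j$, put $\tau_j=3$ if it is a NOR cell and $\tau_j=\Lambda_{\cdot j}/2$ otherwise. Set
$$W_{jj}=2,\qquad W_{j-1,j}=W_{j+1,j}=4p,\qquad o_j=4p+1-p\tau_j .$$
The rows, columns and offsets at the other odd positions are zero.

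**Draining the excess.** For even $m$, set
$$o_m=0,\qquad W_{mm}=p\Lambda_{\cdot m},\qquad\Lambda_{m,2\bar m}=W_{m\cdot}\quad(\text{the last only if }m\ne B).$$
This recursion is well founded, because $2\bar m$ has $2$-adic valuation one greater than that of $m$. Let $S_\nu$ be the total weight of $W$ in rows of valuation $\nu$, for $1\le\nu\le d$. Then $S_1\le8pN'$ and $S_{\nu+1}\le pS_\nu+8pN'$. Hence
$$\Sigma=O(N'p^d)=O(N^{1+6\log_2p}\log N).$$
Even rows link only to even columns, so they never affect the cells.

**Checking the definition.** The off-diagonal entries of $W$ are adjacent to the diagonal and lie in odd columns, which gives (N1). Odd rows link only to $2\bar m\pm1$, even rows link only to $2\bar m$, and rows $1,B,M$ have no links. This gives (N2). The row equalities in (N3) hold by construction. The column inequalities are immediate except at cells, where $o_j\ge0$ and $o_j+p\Lambda_{\cdot j}\le5p+1\le W_{\cdot j}$.

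**Decoding.** Let $s$ be $\eta$-fixed, and put $Y_j=y_j-1$ at each cell. By (3),
$$Y_j=\operatorname{sat}\big(p(s_j-\tau_j)\big),$$
where $\operatorname{sat}$ truncates to $[-1,1]$.

Define the *output* of a link $(m,j)$ as $\pi_{mj}-\Lambda_{mj}/2$. For a link of weight $2$, this equals $Y_m$. For the two links leaving a PURIFY cell, it equals
$$\min(Y_m,0)+\tfrac12\qquad\text{and}\qquad\max(Y_m,0)-\tfrac12 .\tag{8}$$
The link's *message* is its output if the link is lower, and the negative of its output if it is upper. By (4), $s_j-\Lambda_{\cdot j}/2$ is within $\eta$ of the sum of the messages entering $j$.

Assign a wire the value $1$ if the output of its first link is at least $1/2$, the value $0$ if that output is at most $-1/2$, and $\bot$ otherwise.

Suppose a cell with one incoming link receives a message $\chi$ with $|\chi|\ge1/2$. Then $Y_j$ has the sign of $\chi$, and
$$|Y_j|\ge\min\{1,\,p(|\chi|-\eta)\}\ge\min\{1,\,|\chi|+(p-1)/4\}.$$
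Since $d\ge2/(p-1)$, a wire with a pure value delivers a message of magnitude exactly $1$ to its final gate. Along the way the sign flips once for each one in $C_ge_1e_2e_3$. By the choice of $e_2$, the values $1$ and $0$ arrive as $+1$ and $-1$ at a PURIFY gate, and as $-1$ and $+1$ at the other gates.

We check each gate, using $p(1-\eta)\ge1$.

- **NOT.** A pure input $1$ or $0$ gives $Y=-1$ or $Y=+1$, respectively. So the output is its negation.
- **NOR.** Here $s_j-\tau_j$ is within $\eta$ of $\chi+\chi'-1$, where $\chi,\chi'\in[-1,1]$ are the two messages. If both inputs are $0$, then $Y=1$. If either is $1$, then $Y=-1$.
- **PURIFY.** For every $Y$, at least one of the outputs in (8) has magnitude $1/2$, so at least one outgoing wire is pure. A pure input gives $Y=\pm1$, and then both outputs equal $\pm1/2$ with the same sign as $Y$.

The assignment satisfies every gate. ∎
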